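\documentclass[12pt,twoside]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\AV}{\operatorname{AV@R}}

\title[The Price of Risk Aversion under Self-Selection]{The Statistical Price of Risk Aversion under Self-Selection with Diminishing Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A planner sets an instrument such as a subsidy, individuals select into treatment, and welfare is a risk measure of their bounded outcomes. We study minimax regret after a sequential experiment on $n$ individuals. Take-up is monotone and Lipschitz, and the instrument has diminishing returns for every increasing transformation of the outcome. With one instrument, we find the regret exponent of every law-invariant coherent risk measure that is finite on some $L_p$, $p<\infty$. The risk-neutral exponent $1/2$ survives if and only if the risk measure is an expectile. For all others it is $\min\{2/5,a\}$, where $a$ measures sensitivity to rare losses. With $d$ instruments and a spectral risk measure with bounded spectrum, the rate is $n^{-2/(4+\min\{d,k\})}$ up to logarithms, where $k$ counts the tail levels in the Kusuoka representation. Average value-at-risk therefore has exponent $2/5$ in every dimension, whereas Gini welfare suffers a curse of dimensionality that a risk-neutral planner escapes.
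\end{abstract}

\maketitle

\noindent\textbf{\textit{Keywords---}} Marginal treatment effect, encouragement design, coherent risk measures, expectiles, Kusuoka representation, minimax regret.

\section{Introduction}

Does concern for the worst-off make a good policy harder to learn? Burgh and Melo \cite{BM} raise this question for populations that select into treatment. They combine marginal treatment effects (MTE) \cite{HV,SU} with coherent risk measures, and obtain the regret bound of Kitagawa and Tetenov \cite{KT18} multiplied by a constant that depends on the risk measure. Results under exogenous assignment also find that the risk-neutral rate is preserved \cite{KT21,WLW}.

The bound in \cite{BM} takes the conditional welfare function as known, so nothing about selection has to be learned. This leaves open whether selection and risk aversion interact statistically. We show that they do, and that the interaction changes the exponent of the rate.

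We use a setting in which selection cannot be bypassed. The planner controls an instrument and individuals choose their own treatment. The risk measure applies to realized individual outcomes, which is the criterion that \cite{BM} bound by a conditional-mean proxy. Neither the MTE nor take-up is known, and the planner learns from a sequential experiment. The main restriction is diminishing returns, which holds when the MTE of every increasing transformation of the outcome declines with resistance to treatment.

The mechanism involves two different kinds of concavity. A coherent risk measure is concave in outcomes. An instrument, however, moves people from one potential outcome to the other, so diminishing returns is concavity in probabilities. For a risk-neutral planner it makes welfare concave in the instrument, and a local search suffices. For almost any other planner, an improvement can be hidden in many separate places, and each of them must be examined.

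\medskip
\noindent\textbf{Contributions.} We prove three results. Outcomes are bounded, take-up is monotone and Lipschitz, coherent risk measures are law invariant and finite on some $L_p$ with $p<\infty$, and rates hold up to logarithms.

First, with one instrument we classify all coherent risk measures (Theorem~\ref{thm:one}). Expectiles, which include the mean, have exponent $1/2$. Every other one has exponent $\min\{2/5,a\}$, where $a$ is its tail exponent. No exponent between $2/5$ and $1/2$ occurs. The lower bounds hold without covariates and with a known first stage. No tail-control assumption is needed, so in this model we also cover mean--semideviation of order $q>1$, which the analysis of \cite{BM} does not reach.

Second, with $d$ instruments we classify all spectral risk measures with bounded spectrum (Theorem~\ref{thm:many}). The rate is $n^{-2/(4+\min\{d,k\})}$, where $k$ is the number of tail levels the planner weighs. The smallest tail level, which drives the bound in \cite{BM}, has no effect on this exponent.

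Third, among smooth $\varphi$-divergence risk measures only entropic risk keeps the rate $n^{-1/2}$. All others have rate $n^{-2/5}$ in every dimension (Theorem~\ref{thm:phi}).

\subsection{Related Literature}

Table~\ref{tab:lit} arranges the closest work by the planner's attitude to risk and by the source of concavity.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
 & \textbf{Action moves outcomes} & \textbf{Action moves take-up}\\
\midrule
\textbf{Risk-neutral} & Agarwal et al.\ \cite{AFHKR} & Cesa-Bianchi et al.\ \cite{CCK}\\
\textbf{Risk-averse} & Cardoso and Xu \cite{CX} & \textbf{This paper}\\
\bottomrule
\end{tabular}
\caption{Sequential policy learning under concavity.}\label{tab:lit}
\end{table}

All three earlier papers attain the root-$n$ rate, up to logarithms, under concavity. In \cite{CX} each realization of the payoff is concave in the action, so average value-at-risk is concave too. Under self-selection an individual's outcome is a step function of the instrument, and that argument is unavailable. Kock, Preinerstorfer and Veliyev \cite{KPV} study distributional targets with finitely many treatments. Wang et al.\ \cite{WLKS} reduce optimized certainty equivalents to risk-neutral learning, given a learner that is optimistic for all values of the auxiliary variable simultaneously. Our lower bounds show that root-$n$ learnability for each value separately is not enough.

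Expectiles are known to be the only coherent risk measures with convex level sets \cite{Weber,Ziegel,DBBZ}, and Lemma~\ref{lem:exp} is a variant of those characterizations. The new geometric step is Theorem~\ref{thm:ridge}, which turns a single failure of convexity into a positive-measure set of tied policies. We also borrow the hidden-bump argument for continuum-armed bandits \cite{Kleinberg}, adaptive sampling of convex functions \cite{SJSG}, summation of confidence widths \cite{RVR}, and polytope approximation of convex bodies \cite{Dudley,BI}.

\subsection{Organization}
Section~\ref{s2} sets up the model. Section~\ref{s3} studies how risk measures respond to mixtures. Section~\ref{s4} gives the regret rates, and Section~\ref{s5} discusses what remains open. Appendix~\ref{app} contains the proofs.

\section{Encouragement Design under Risk Aversion}\label{s2}

\subsection{Causal Model}

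An individual has a covariate $X$, potential outcomes $Y_0,Y_1\in[0,1]$, and a resistance $U$ that is uniform on $(0,1)$ given $X$. The outcomes may depend on $U$. When the instrument is set to $z\in[0,1]^d$,
\[
D(z)=1\{U\le v(X,z)\},\qquad Y(z)=D(z)Y_1+(1-D(z))Y_0 .
\]
Let $F_z$ be the distribution function of $Y(z)$ and $W_u(z)=\EE[u(Y(z))]$. We identify laws with their distribution functions.

\begin{ass}\label{a1}
For each $x$, the map $v(x,\cdot)$ takes values in $[0,1]$, is nondecreasing in each coordinate, and is $1$-Lipschitz in the Euclidean norm.
\end{ass}

\begin{ass}[Diminishing returns]\label{a2}
$W_u$ is concave for every nondecreasing $u$. Equivalently, $z\mapsto F_z(y)$ is convex for every $y$.
\end{ass}

Let $\cP_d$ be the class of populations satisfying both assumptions. Assumption~\ref{a1} gives
\begin{equation}\label{lip}
|F_z(y)-F_{z'}(y)|\le\|z-z'\|.
\end{equation}

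The leading case is the class $\cS$ of \emph{selection on gains}. Here $d=1$, there are no covariates, and $v(z)=z$. Moreover, $Y_1$ is stochastically nonincreasing in $U$ and $Y_0$ is stochastically nondecreasing in $U$. Then
\[
W_u(z)=\EE[u(Y_0)]+\int_0^z \EE[u(Y_1)-u(Y_0)\mid U=\nu]\,d\nu .
\]
The integrand is the MTE of $u(Y)$ and is nonincreasing, so $\cS\subset\cP_1$.

\subsection{Risk-Averse Welfare}

Throughout, a \emph{coherent risk measure} is a law-invariant map $\rho:L_p\to\mathbb R$, for some $p\in[1,\infty)$ and an atomless probability space, that is monotone, translation invariant, concave and positively homogeneous. Larger values are better. We use two standard facts.

First, $\rho$ is continuous on $L_p$ \cite{RS}, and hence weakly continuous on laws on $[0,1]$.

Second, $\rho$ has a Kusuoka representation \cite{Kusuoka,Shapiro}. There is a set $\mathcal M$ of probability measures on $(0,1]$ such that $\rho=\inf_{\mu\in\mathcal M}\rho_\mu$, where
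\[
\rho_\mu=\int\AV_\alpha\,\mu(d\alpha),\qquad
\AV_\alpha(Y)=\sup_{\lambda}\bigl\{\lambda-\alpha^{-1}\EE(\lambda-Y)^+\bigr\}.
\]
For bounded $Y$ the supremum is attained at the $\alpha$-quantile. It follows that $\rho\le\EE$ and that mean-preserving spreads do not increase $\rho$. For a law $F$ on $[0,1]$,
\begin{equation}\label{dist}
\rho_\mu(F)=\int_0^1\bigl(1-g_\mu(F(y))\bigr)\,dy,\qquad g_\mu(x)=\int\min\{x/\alpha,1\}\,\mu(d\alpha).
\end{equation}

Define the cost of a unit loss on an event $A$ of probability $\tau$, and the \emph{tail exponent}, by
\[
h(\tau)=-\rho(-1_A)=\sup_{\mu\in\mathcal M}g_\mu(\tau),\qquad a(\rho)=\liminf_{\tau\downarrow0}\frac{\log h(\tau)}{\log\tau}.
\]
Continuity gives $h(0+)=0$, and $h(\tau)/\tau$ is nonincreasing. If $h(\tau)\le L\tau^a$ with $a\in(0,1]$, concavity gives $g_\mu'(x)\le g_\mu(x)/x\le Lx^{a-1}$. Therefore
\begin{equation}\label{holder}
|\rho(F)-\rho(G)|\le\frac La\int_0^1|F(y)^a-G(y)^a|\,dy .
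\end{equation}
We say $\rho$ has \emph{bounded spectrum} if $h(\tau)\le L\tau$ for some $L$. This holds when all $\mu\in\mathcal M$ are supported on a common interval $[\alpha_{\min},1]$ with $\alpha_{\min}>0$.

\begin{exm}
For $\theta\ge1$, the \emph{expectile} $e_\theta(Y)$ is the solution $\lambda$ of $\EE(Y-\lambda)^+=\theta\,\EE(\lambda-Y)^+$. It is coherent, $e_1=\EE$, and $h(\tau)=\theta\tau/(\theta\tau+1-\tau)$.
\end{exm}

\begin{exm}
The measures $\rho_\mu$ are called \emph{spectral}. Let $k(\mu)\in\{0,1,\dots,\infty\}$ be the number of support points of $\mu$ in $(0,1)$. The mean has $k=0$, and $\AV_\alpha$ with $\alpha<1$ has $k=1$. Gini welfare $\int_0^1(1-F)^2$ has $\mu(d\alpha)=2\alpha\,d\alpha$ and $k=\infty$. All three have bounded spectrum.
\end{exm}

\begin{exm}
\emph{Mean--semideviation} of order $q\ge1$ is $\EE Y-b\|(\EE Y-Y)^+\|_q$, with $b\in(0,1]$. Here $h(\tau)=\tau+b(1-\tau)\tau^{1/q}$, so it is not an expectile and $a(\rho)=1/q$.
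\end{exm}

\begin{exm}
A \emph{$\varphi$-divergence} risk measure is monotone, translation invariant and concave. On outcomes in $[0,1]$ it equals $\max_{\lambda\in[0,1]}\{\lambda-\EE\ell(\lambda-Y)\}$, where $\ell=\varphi^*$ \cite{BT,BM}. We call it \emph{smooth} if, on $[-1,1]$, $\ell$ is $C^2$ with $\ell'>0$, $\ell''>0$, $\ell(0)=0$ and $\ell'(0)=1$. It is \emph{entropic} if $\ell(x)=(e^{\gamma x}-1)/\gamma$ there for some $\gamma>0$, in which case it equals $-\gamma^{-1}\log\EE e^{-\gamma Y}$.
\end{exm}

\subsection{Experiments and Regret}

Independent individuals $i=1,\dots,n$ arrive in turn. The planner sees $X_i$, chooses $Z_i$ using all data so far, and observes the resulting treatment and outcome. She then recommends a value $\hat z$. The minimax regret over a class $\cP$ is
\[
\cR_n(\rho,\cP)=\inf\ \sup_{P\in\cP}\ \EE_P\Bigl[\max_z\rho(F_z)-\rho(F_{\hat z})\Bigr],
\]
where the infimum is over all such procedures, possibly randomized. Recommending a lottery over $z$ across individuals would not help. By Assumption~\ref{a2}, its mean value of $z$ gives a stochastically larger outcome.

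The letters $c,C$ denote positive constants that may depend on $\rho$ and $d$, but not on $n$ or the population. We write $x_n\lesssim y_n$ if $x_n\le C(\log 2n)^Cy_n$, and $x_n\approx y_n$ if in addition $x_n\ge cy_n$.

\section{Mixtures and Distributional Welfare}\label{s3}

In this section $\rho$ is coherent or is a smooth $\varphi$-divergence risk measure. Let $\Delta$ be the signed measure on $[0,1]$ with density $2y-1$. Its distribution function is $-y(1-y)$, so adding a positive multiple of $\Delta$ to a law is a first-order improvement.

\begin{lem}\label{lem:tilt}
If $t\ge0$ and the laws $F$ and $F+t\Delta$ have densities in $[1/B,B]$, then $ct\le\rho(F+t\Delta)-\rho(F)\le Bt$, where $c>0$ depends only on $\rho$ and $B$.
\end{lem}

Say that $\rho$ \emph{dislikes a mixture} if there are laws $F,G$ on $[0,1]$ with $\rho(\frac12F+\frac12G)<\min\{\rho(F),\rho(G)\}$.

\begin{lem}\label{lem:exp}
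A coherent risk measure that dislikes no mixture is an expectile. A smooth $\varphi$-divergence risk measure that dislikes no mixture is entropic.
\end{lem}

A disliked mixture yields two competing policies, and two policies can be compared at the root-$n$ rate. A slower rate requires many competitors.

\begin{dfn}
A \emph{ridge} of dimension $k\ge1$ for $\rho$ is a family of laws on $[0,1]$,
\[
G_s=G_0+\sum_{j=1}^ks_jA_j+\psi(s)\Delta,\qquad s\in[0,1]^k,
\]
with the following properties.
\begin{itemize}
\item[(i)] The $A_j$ are signed measures with bounded densities and total mass zero, and the densities of all $G_s$ lie in a common interval $[1/B,B]$.
\item[(ii)] $\psi$ is Lipschitz and strongly concave, with $\psi(0)=0$.
\item[(iii)] $s\mapsto\rho(G_s)$ attains its maximum on a set of positive Lebesgue measure.
\end{itemize}
\end{dfn}

Returns along a ridge are strictly diminishing, yet the planner has a positive-measure set of optima. A family of this kind indexed by any other cube becomes a ridge after an affine change of $s$.

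\begin{thm}[Existence of Ridges]\label{thm:ridge}
\textnormal{(i)} If $\rho$ dislikes a mixture, it has a ridge of dimension one. A coherent risk measure has a ridge if and only if it is not an expectile.

\textnormal{(ii)} A spectral risk measure $\rho_\mu$ has a ridge of every finite dimension $k$ with $1\le k\le k(\mu)$.
\end{thm}

Part (i) assumes no differentiability of a coherent $\rho$. One might expect that the dislike of a mixture could sit at a single kink, leaving only two competitors. Concavity in outcomes rules this out. It forces the wrong curvature in probabilities to spread over a set of positive measure, where diminishing returns can cancel it exactly.

\section{Regret Guarantees}\label{s4}

\subsection{Lower Bounds}

\begin{prop}\label{prop:lower}
Let $\rho$ be coherent or a smooth $\varphi$-divergence risk measure.
\begin{itemize}
\item[(i)] If $\rho$ has a ridge of dimension $k\le d$, then $\cR_n(\rho,\cP_d)\ge cn^{-2/(k+4)}$. If $k=1$, then also $\cR_n(\rho,\cS)\ge cn^{-2/5}$.
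\item[(ii)] $\cR_n(\rho,\cS)\ge cn^{-1/2}$. If $\rho$ is coherent, then also $\cR_n(\rho,\cS)\ge ch(1/n)$.
\end{itemize}
\end{prop}

Bounds for $\cS$ carry over to every $\cP_d$, by letting the extra instruments have no effect.

\subsection{Uniform Convergence}

With one instrument, a single experiment estimates all outcome distributions, with increasing precision in the lower tail.

\begin{prop}\label{prop:unif}
There is an experiment on $n$ individuals that yields distribution functions $\hat F_z$, taking finitely many values as $z$ varies, such that for every $P\in\cP_1$, with probability at least $1-1/n$,
\[
\sup_{z\in[0,1]}\int_0^1\bigl|\hat F_z(y)^{2/5}-F_z(y)^{2/5}\bigr|\,dy\lesssim n^{-2/5}.
\]
\end{prop}

\subsection{Reduction to Risk-Neutral Problems}

With several instruments, the upper bounds come from counting how many concave problems the planner needs to solve.

\begin{prop}\label{prop:upper}
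Fix $d\ge1$. Then $\cR_n(\rho,\cP_d)\lesssim n^{-2/(k+4)}$ holds with
\begin{itemize}
\item[(i)] $k=0$, if $\rho$ is an expectile or entropic;
\item[(ii)] $k=k(\mu)$, if $\rho=\rho_\mu$ and $k(\mu)<\infty$;
\item[(iii)] $k=1$, if $\rho$ is a smooth $\varphi$-divergence risk measure;
\item[(iv)] $k=d$, if $\rho$ is coherent with bounded spectrum.
\end{itemize}
\end{prop}

\subsection{Minimax Regret}

\begin{thm}[One Instrument]\label{thm:one}
Let $\rho$ be coherent and let $\cP$ be $\cS$ or $\cP_1$.
\begin{itemize}
\item[(i)] If $\rho$ is an expectile, then $\cR_n(\rho,\cP)\approx n^{-1/2}$.
\item[(ii)] Otherwise, $\cR_n(\rho,\cP)\ge c\max\{n^{-2/5},h(1/n)\}$.
\item[(iii)] If $h(\tau)\le L\tau^a$ with $a\in(0,1]$, then $\cR_n(\rho,\cP)\lesssim n^{-\min\{2/5,a\}}$, with constants depending on $L$ and $a$. The experiment attaining this does not depend on $\rho$.
\end{itemize}
Consequently,
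\[
\liminf_{n\to\infty}\frac{-\log\cR_n(\rho,\cP)}{\log n}=
\begin{cases}1/2&\text{if $\rho$ is an expectile,}\\ \min\{2/5,a(\rho)\}&\text{otherwise.}\end{cases}
\]
\end{thm}

\begin{thm}[Several Instruments]\label{thm:many}
Fix $d\ge1$ and let $\rho$ be coherent with bounded spectrum.
\begin{itemize}
\item[(i)] If $\rho$ is an expectile, then $\cR_n(\rho,\cP_d)\approx n^{-1/2}$.
\item[(ii)] Otherwise, $cn^{-2/5}\le\cR_n(\rho,\cP_d)\lesssim n^{-2/(d+4)}$.
\item[(iii)] If $\rho=\rho_\mu$ is spectral, then $\cR_n(\rho,\cP_d)\approx n^{-2/(4+\min\{d,k(\mu)\})}$.
\end{itemize}
\end{thm}

\begin{thm}[$\varphi$-Divergences]\label{thm:phi}
Let $\rho$ be a smooth $\varphi$-divergence risk measure and let $\cP$ be $\cS$ or any $\cP_d$. Then $\cR_n(\rho,\cP)\approx n^{-1/2}$ if $\rho$ is entropic, and $\cR_n(\rho,\cP)\approx n^{-2/5}$ otherwise.
\end{thm}

Table~\ref{tab:rates} collects the leading cases. Average value-at-risk and Gini welfare attain the two ends of the range in Theorem~\ref{thm:many}(ii).

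\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Welfare criterion & Instruments & Minimax regret\\
\midrule
Mean, expectiles, entropic risk & any $d$ & $n^{-1/2}$\\
$\AV_\alpha$ with $\alpha<1$ & any $d$ & $n^{-2/5}$\\
Smooth non-entropic $\varphi$-divergences & any $d$ & $n^{-2/5}$\\
Weighted sum of $\AV$ at $k$ levels in $(0,1)$ & any $d$ & $n^{-2/(4+\min\{d,k\})}$\\
Gini welfare & any $d$ & $n^{-2/(4+d)}$\\
Mean--semideviation of order $q$ & $d=1$ & $n^{-\min\{2/5,1/q\}}$\\
\bottomrule
\end{tabular}
\caption{Rates over $\cP_d$, up to logarithmic factors.}\label{tab:rates}
\end{table}

\begin{rem}
The exponent is not monotone in risk aversion. The criterion $0.99\,\EE+0.01\AV_{1/2}$ is nearly risk neutral and has exponent $2/5$. The expectile $e_\theta$ tends to worst-case welfare as $\theta\to\infty$ and has exponent $1/2$ for each $\theta$. A planner with some freedom in formalizing her risk aversion thus has a statistical reason to use expectiles.
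\end{rem}

\section{Conclusion and Extensions}\label{s5}

When individuals choose their own treatment and encouragement has diminishing returns, coherent risk aversion carries a polynomial statistical cost unless the criterion is an expectile. With one instrument, the exponent of any other coherent criterion depends only on its response to a rare loss. With several instruments and a bounded spectral criterion, each additional tail level adds one effective dimension, up to the number of instruments.

For $d\ge2$ we have not determined the exponent for general non-spectral criteria or for unbounded spectra. We have not optimized the logarithmic factors, whose powers grow with $d$ in our proofs. The results concern sequential experiments, and make no claim about observational samples or mandated treatment.

\appendix
\section{Proofs}\label{app}

\subsection*{Proof of Lemma~\ref{lem:tilt}}
Let $Q$ and $Q_t$ be the two quantile functions. Then $F(Q_t)-F(Q)=tQ_t(1-Q_t)$. Also $Q_t(\alpha)\ge\alpha/B$ and $1-Q_t(\alpha)\ge(1-\alpha)/B$. Hence
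\[
tB^{-3}\alpha(1-\alpha)\le Q_t(\alpha)-Q(\alpha)\le Bt .
\]
Monotonicity and translation invariance give the upper bound.

Let $V$ be uniform on $(0,1)$. For coherent $\rho$, superadditivity bounds the increase below by $tB^{-3}\rho(V(1-V))$. Since $V(1-V)\ge\tau/4$ outside an event of probability $\tau$, we have $\rho(V(1-V))\ge\tau(1-h(\tau))/4$, which is positive for small $\tau$. For a smooth $\varphi$-divergence, holding $\lambda$ fixed bounds the increase below by $\ell'(-1)\EE[Q_t(V)-Q(V)]=\ell'(-1)t/6$. \qed

\subsection*{Proof of Lemma~\ref{lem:exp}}
\emph{Coherent case.} Call a bounded $Y$ acceptable if $\rho(Y)\ge0$. By continuity and an affine change of outcomes, the hypothesis implies that any mixture of two acceptable laws is acceptable. Put $r(Y)=\EE Y^+/\EE Y^-$, with $r(Y)=\infty$ if $Y\ge0$, and let $\theta$ be the infimum of $r$ over acceptable variables. Then $\theta\ge1$ because $\rho\le\EE$, and $\theta<\infty$ because $h(0+)=0$.

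We claim that $r(Y)>\theta$ implies that $Y$ is acceptable. We may assume $|Y|\le1$ and $r(Y)<\infty$. Choose an acceptable $V$ with $r(V)<r(Y)$. Replacing $V$ by its conditional expectation given $1\{V<0\}$ preserves $r(V)$ and acceptability. After rescaling, $V$ takes two values $y_+\ge1$ and $-y_-\le-1$.

Let $Y'$ equal $y_+$ with probability $\EE Y^+/y_+$, equal $-y_-$ with probability $\EE Y^-/y_-$, and equal $0$ otherwise. Its law given $Y'\ne0$ has the same support as $V$ and a larger ratio, so it dominates $V$ and is acceptable. Mixing with the constant $0$ shows that $Y'$ is acceptable. Since $Y'$ is a mean-preserving spread of $Y$, the claim follows.

Finally, $r(Y-\lambda)>\theta$ for $\lambda<e_\theta(Y)$ and $r(Y-\lambda)<\theta$ for $\lambda>e_\theta(Y)$. Thus $\rho=e_\theta$ on bounded variables, and on $L_p$ by continuity.

\emph{Divergence case.} Take $x'<0<x$ with $x-x'\le1$. By continuity, some law $F$ on $\{0,x-x'\}$ has $\rho(F)=x$. Its equal mixture with the point mass at $x$ has value at least $x$. Now $\lambda-\ell(\lambda-x)\le x$, with equality only at $\lambda=x$. So $\lambda=x$ must maximize $\lambda-\EE_F\ell(\lambda-Y)$, with value $x$. This gives
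\[
\EE_F\,\ell(x-Y)=0,\qquad \EE_F[\ell'(x-Y)-1]=0 .
\]
As $x-Y$ takes the values $x$ and $x'$, the ratio $(\ell'-1)/\ell$ is the same at both. Varying $x$ and $x'$ shows that it is a constant $\gamma>0$ on $(-1,1)\setminus\{0\}$. Solving $\ell'=1+\gamma\ell$ gives the entropic form. \qed

\subsection*{Proof of Theorem~\ref{thm:ridge}(i)}
\emph{Step 1: semiconcavity.} By weak continuity, we may take the laws $F,G$ in the disliked mixture to have smooth, strictly positive densities on $[0,1]$. Put
\[
F_{s,t}=(1-s)F+sG+t\Delta,\qquad R(s,t)=\rho(F_{s,t}),
\]
for $(s,t)\in[0,1]\times[0,t_0]$, with $t_0$ so small that all densities lie in some $[1/B,B]$. By implicit differentiation, the $\alpha$-quantile of $F_{s,t}$ has first and second derivatives in $(s,t)$ that are bounded uniformly in $\alpha$. As a function of the quantile function, $\rho$ is concave and $1$-Lipschitz in the supremum norm. Hence $R$ is Lipschitz and, for any two parameter pairs $\xi,\xi'$,
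\begin{equation}\label{semi}
R\Bigl(\frac{\xi+\xi'}2\Bigr)\ge\frac{R(\xi)+R(\xi')}2-C\|\xi-\xi'\|^2 .
\end{equation}

\emph{Step 2: a level curve.} Choose $r$ slightly above $\min_sR(s,0)$ and below both $R(0,0)$ and $R(1,0)$. Let $I$ be the closure of a component of $\{s:R(s,0)<r\}$. By Lemma~\ref{lem:tilt}, if $r$ is close enough to the minimum, each $s\in I$ has a unique $\zeta(s)\in[0,t_0)$ with $R(s,\zeta(s))=r$, and $\zeta$ is Lipschitz. It vanishes at the ends of $I$ and is positive inside, so it is not convex.

Apply \eqref{semi} to two points on the graph of $\zeta$ and use Lemma~\ref{lem:tilt} again. This gives
\[
\zeta\Bigl(\frac{s+s'}2\Bigr)\le\frac{\zeta(s)+\zeta(s')}2+C(s-s')^2 ,
\]
so $\zeta(s)+4Cs^2$ is convex. Consequently $\zeta$ has a second-order expansion almost everywhere, and the singular part of its distributional second derivative is nonnegative. Since $\zeta$ is not convex, $\zeta''<0$ on a set of positive measure.

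\emph{Step 3: a strongly concave minorant.} Each point $x$ of that set satisfies
\[
-3\gamma(s-x)^2\le\zeta(s)-\zeta(x)-\zeta'(x)(s-x)\le-2\gamma(s-x)^2\qquad(|s-x|\le w)
\]
for some rational $\gamma,w>0$. By countability, one pair $(\gamma,w)$ works on a set $E$ of positive outer measure and diameter at most $w$. Shrinking $E$, we may assume it has a least point $x_-$ and a greatest point $x_+$.

Let $x<x'$ lie in $E$, and let $s$ lie in the left half of $[x,x']$. Using the expansion around $x$ at both $s$ and $x'$, we see that $\zeta(s)$ exceeds the chord of $\zeta$ over $[x,x']$ by at least
\[
\gamma(s-x)\{2(x'-x)-3(s-x)\}\ge\tfrac\gamma2(s-x)(x'-s).
\]
The expansion around $x'$ gives the same final bound on the right half. Thus $\tilde\zeta(s)=\zeta(s)+\gamma s^2/2$ lies above each of its chords with endpoints in $E$.

Let $\tilde\psi$ be the concave envelope on $[x_-,x_+]$ of the restriction of $\tilde\zeta$ to $E$. It is the supremum of those chords, so $\tilde\psi\le\tilde\zeta$, with equality on $E$. It is Lipschitz because it is concave, lies below a Lipschitz function, and meets that function at both ends.

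Put $\psi(s)=\tilde\psi(s)-\gamma s^2/2$. Then $\psi$ is strongly concave, $0\le\psi\le\zeta$, and $\psi=\zeta$ on $E$. So $\rho(F_{s,\psi(s)})\le r$, with equality on a closed set containing $E$. This is a ridge.

\emph{Step 4: the equivalence.} By Lemma~\ref{lem:exp}, every coherent non-expectile has a ridge. Suppose an expectile had one, with distinct maximizers $s,s'$. The law $\frac12G_s+\frac12G_{s'}$ has the same expectile, because the defining equation is linear in the law. But $G_{(s+s')/2}$ exceeds this law by a positive multiple of $\Delta$. Lemma~\ref{lem:tilt} then contradicts maximality. \qed

\subsection*{Proof of Theorem~\ref{thm:ridge}(ii)}
Let $\alpha_1<\dots<\alpha_k$ be support points of $\mu$, with disjoint closed neighborhoods $I_j\subset(0,1)$. Choose smooth functions $b_j$ that vanish at $0$ and $1$, equal $1$ on $I_j$, vanish on the other neighborhoods, and satisfy $\int g_\mu'b_j=0$. The last condition can be arranged to the left of $I_1$, where $g_\mu'>0$. For $(s,t)$ near $0$,
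\[
F_{s,t}(y)=y+\sum_js_jb_j(y)-ty(1-y)
\]
is a distribution function with density in $[1/2,2]$.

By \eqref{dist} and dominated convergence, with dominating function $Cg_\mu'(y/2)$, the function $R(s,t)=\rho_\mu(F_{s,t})$ is $C^1$. We have $\nabla_sR(0,0)=0$ and $\partial_tR(0,0)>0$. The implicit function theorem gives a $C^1$ function $\psi$ with $\psi(0)=0$ and $\nabla\psi(0)=0$ such that $G_s=F_{s,\psi(s)}$ has constant value $r$. It remains to show that $\psi$ is strongly concave near $0$.

On a small cube, $|\psi(s)-\psi(s')|\le\|s-s'\|_\infty$, and the quantile $Q_s(\alpha)$ of $G_s$ lies in $I_j$ for all $\alpha$ in a fixed neighborhood $I_j'$ of $\alpha_j$. Pick $j$ with $|s_j-s_j'|=\|s-s'\|_\infty$. On $I_j$ we have $|G_s-G_{s'}|\ge\frac34\|s-s'\|_\infty$. Hence
\[
|Q_s(\alpha)-Q_{s'}(\alpha)|\ge\tfrac38\|s-s'\|_\infty\qquad(\alpha\in I_j').
\]

Since the densities are at least $1/2$, for all $\lambda\in[0,1]$ and $\alpha\in(0,1]$,
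\[
\lambda-\alpha^{-1}\EE_{G_s}(\lambda-Y)^+\le\AV_\alpha(G_s)-\tfrac14(\lambda-Q_s(\alpha))^2 .
\]
Average this over $s$ and $s'$, maximize over $\lambda$, and integrate in $\alpha$. As $\mu(I_j')>0$,
\[
\rho_\mu\bigl(\tfrac12G_s+\tfrac12G_{s'}\bigr)\le r-\tfrac1{16}\int(Q_s-Q_{s'})^2\,d\mu\le r-c\|s-s'\|^2 .
\]
Because $G_{(s+s')/2}$ has value $r$, Lemma~\ref{lem:tilt} yields $\psi(\frac{s+s'}2)\ge\frac12\psi(s)+\frac12\psi(s')+c\|s-s'\|^2$. \qed

\subsection*{Proof of Proposition~\ref{prop:lower}(i)}
\emph{Step 1: hidden improvements.} Let $r$ be the maximum along the ridge, and fix $\kappa>0$ with $10k(k+1)\kappa\le1/(4B)$. Restrict to a small subcube that meets the set of maximizers in positive measure, and rescale. We may then assume that the densities of the $A_j$ and the Lipschitz constant of $\psi$ are at most $\kappa$ in absolute value.

For some $\sigma>0$, the maximizers in $[\sigma,1-\sigma]^k$ have positive measure. For small $\delta\le\sigma/2$, we can therefore choose $M\ge\max\{2,c\delta^{-k}\}$ of them, say $s^1,\dots,s^M$, whose open $\delta$-balls $B_i$ are disjoint. With $\chi(s)=((1-\|s\|^2)^+)^3$ and $\eta=c_1\delta^2$, put
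\[
\psi_0=\psi-\eta,\qquad \psi_i(s)=\psi_0(s)+\eta\,\chi\bigl((s-s^i)/\delta\bigr).
\]
For small $c_1$ and $\delta$, all $\psi_i$ are concave and $2\kappa$-Lipschitz, $\psi_i(0)=-\eta$, and $\eta\le1/(4B)$.

Only the first $k$ coordinates of $z$ will matter, and we ignore the others. We construct populations $P_0,\dots,P_M$ such that under $P_i$,
\begin{equation}\label{target}
F_z=G_0+\sum_jz_jA_j+\psi_i(z)\Delta .
\end{equation}
Concavity of $\psi_i$ then gives Assumption~\ref{a2}. For $i\ge1$, the value at $s^i$ is $r$, while by Lemma~\ref{lem:tilt} the value outside $B_i$ is at most $r-c\eta$. Write $H=G_0-\eta\Delta$.

\emph{Step 2: populations in $\cP_d$.} Let $X$ be uniform on $\{0,\dots,k\}$, with outcomes independent of $U$ given $X$. Let $Y_0\sim H$ in all groups. In group $j\ge1$ take
\[
Y_1\sim H+(k+1)(A_j-3\kappa\Delta),\qquad v(j,z)=z_j .
\]
In group $0$ take
\[
Y_1\sim H+10k(k+1)\kappa\Delta,\qquad v(0,z)=\frac{\psi_i(z)+\eta+3\kappa\sum_jz_j}{10k\kappa}.
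\]
These are probability laws by the choice of $\kappa$, and averaging over groups gives \eqref{target}. The function $v(0,\cdot)$ vanishes at $0$ and has coordinate slopes in $[1/(10k),1/(2k)]$. So Assumption~\ref{a1} holds, and $v(0,z)\in[\sigma/20,1/2]$ on the balls.

The populations $P_0$ and $P_i$ differ only through $v(0,z)$, by at most $C\eta$ and only for $z\in B_i$. The Kullback--Leibler divergence of one observation, given $X$ and $z$, is thus at most
\begin{equation}\label{kl}
C\eta^2\,1\{z\in B_i\}.
\end{equation}

\emph{Step 3: populations in $\cS$ when $k=1$.} Let $Y_0\sim H$ be independent of $U$. Given $U=\nu$, let $Y_1$ have law $H+A_1+\psi_i'(\nu)\Delta$, using the right derivative. This law is stochastically nonincreasing in $\nu$, and \eqref{target} holds.

The observed outcome has subprobability law $(1-z)H$ on $\{D=0\}$. On $\{D=1\}$ it has subprobability law $z(H+A_1)+(\psi_i(z)+\eta)\Delta$, whose density is at least $z/(2B)$. Since $z\ge\sigma/2$ on the balls, bounding the divergence by the $\chi^2$-divergence gives \eqref{kl} again.

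\emph{Step 4: testing.} Fix a procedure and let $N_i$ count the observations taken in $B_i$. By the chain rule, the divergence between the laws of the whole experiment under $P_0$ and $P_i$ is at most $C\eta^2\EE_0N_i$. Since $\sum_iN_i\le n$, Pinsker's and Jensen's inequalities give
\[
\frac1M\sum_{i=1}^M\PP_i(\hat z\in B_i)\le\frac1M+\sqrt{\frac{C\eta^2n}M}\le\frac12+C\sqrt{n\delta^{k+4}} .
\]
Take $\delta=c_2n^{-1/(k+4)}$ with $c_2$ small. The right side is then at most $3/4$, so regret under some $P_i$ is at least $c\eta/4$. \qed

\subsection*{Proof of Proposition~\ref{prop:lower}(ii)}
Let the law $H^+$ stochastically dominate $H^-$. Compare the population with $Y_0\sim H^+$ and $Y_1\sim H^-$ to the one with these laws exchanged, outcomes being independent of $U$. Recommending a point in the wrong half of $[0,1]$ costs at least $\rho(H^+)-\rho(\frac12H^++\frac12H^-)$. If the two experiments are within total variation $1/2$, this error has probability at least $1/4$ under one of them.

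For the first bound, let $H^\pm$ be the uniform law plus $\pm cn^{-1/2}\Delta$, and use Pinsker's inequality and Lemma~\ref{lem:tilt}. For the second, let $H^+$ be the point mass at $1$, and let $H^-$ move mass $1/(2n)$ to $0$. The two experiments can be coupled to agree with probability at least $1/2$. The cost of an error is at least $h(1/(4n))\ge h(1/n)/4$. \qed

\subsection*{Proof of Proposition~\ref{prop:unif}}
\emph{Step 1: the experiment.} We may assume $n$ is large. Let $J=\lceil\log_2n\rceil$. Consider the dyadic subintervals of $[0,1]$ of depths $0,\dots,J$, and let $\mathcal G$ be the set of midpoints at depth $J$.

A \emph{round at} $z\in\mathcal G$ visits each of the $J+1$ intervals containing $z$. A visit to $I$ takes one observation at each endpoint and one at the midpoint, and these observations are kept separately for each $I$. We run $T=\lfloor n/(3J+3)\rfloor$ rounds.

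Let $\hat F$ be the empirical distribution function at one of the three points $x$ of $I$ after $N$ visits. With $\Lambda=C\log n$, with probability at least $1-1/n$,
\begin{equation}\label{conf}
\bigl|\hat F(y)^{1/2}-F_x(y)^{1/2}\bigr|\le\sqrt{\Lambda/N}\qquad\text{for all }I,\ x,\ y\text{ and }1\le N\le T .
\end{equation}
To see this, generate each sequence of observations in advance from uniform variables. A binomial frequency $\hat p$ satisfies $\PP(|\sqrt{\hat p}-\sqrt p|>t)\le2e^{-Nt^2}$, by Chernoff's bound and because relative entropy dominates squared Hellinger distance. Apply this at the levels $p=j/n$, take a union bound, and interpolate by monotonicity. We work on the event \eqref{conf} from now on.

For each $y$, let $\mathcal C_y$ be the set of convex $f:[0,1]\to[0,1]$ that satisfy all instances of \eqref{conf} observed so far, with $f(x)$ in place of $F_x(y)$. It contains $z\mapsto F_z(y)$. Define
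\[
w(z,y)=\sup_{f,\tilde f\in\mathcal C_y}|f(z)^{2/5}-\tilde f(z)^{2/5}| .
\]
Run round $i$ at a point $z_i\in\mathcal G$ maximizing $\int_0^1w_i(z,y)\,dy$, where $w_i$ is the width before that round. Widths only decrease. So the final integrated width at every grid point is at most
\begin{equation}\label{avg}
\frac1T\int_0^1\sum_{i=1}^Tw_i(z_i,y)\,dy .
\end{equation}
We show that the inner sum is $\lesssim n^{3/5}$, uniformly in $y$.

\emph{Step 2: a partition adapted to $y$.} Fix $y$ and put $f(z)=F_z(y)$, which is convex and $1$-Lipschitz. For a dyadic interval $I$, let $\tau_I=1/n+\max_If$. Let $\gamma_I$ be the average of $f$ at the endpoints minus its value at the midpoint. Call $I$ \emph{regular} if
\[
\text{(a)}\quad 1/n+\min_If\ge\tau_I/2,\qquad\qquad\text{(b)}\quad\gamma_I\le n^{-2/5}\tau_I^{3/5}.
\]
All intervals of depth $J$ are regular, by the Lipschitz bound. The maximal regular intervals therefore form a partition $\mathcal I$. We claim that
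\begin{equation}\label{count}
S=\sum_{I\in\mathcal I}\tau_I^{-1/5}\lesssim n^{1/5}.
\end{equation}

Every term is at most $n^{1/5}$, and every $I\in\mathcal I$ other than $[0,1]$ has an irregular parent. The total variation of $\log(f+1/n)$ is at most $2\log(n+1)$. Hence $O(\log n)$ intervals at each depth violate (a), and their children contribute $\lesssim n^{1/5}$.

Next fix a depth and $\tau\in\{1/n,2/n,4/n,\dots\}$. We count the intervals of that depth that violate (b) and have $\tau_I\in[\tau,2\tau)$. Cut $[0,1]$ into $O(\log n)$ pieces. On each piece, either $|f'|\le\tau$, or $f'$ has constant sign and $\sigma<|f'|\le2\sigma$ for some $\sigma\ge\tau$. In both cases, the length of the part of the piece where $f\le2\tau$, multiplied by the increase of $f'$ inside the piece, is at most $2\tau$.

Now $4\gamma_I$ is at most $|I|$ times the increase of $f'$ inside $I$. By Cauchy--Schwarz, each piece contains at most
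\[
\bigl(\tau/(n^{-2/5}\tau^{3/5})\bigr)^{1/2}=(n\tau)^{1/5}
\]
of the intervals being counted. A further $O(\log n)$ straddle a cut. If such an interval satisfies (a), each of its children $I'$ has $\tau_{I'}\ge\tau/2$. These children contribute $\lesssim(n\tau)^{1/5}\tau^{-1/5}=n^{1/5}$. Summing over the $O(\log^2n)$ choices of depth and $\tau$ proves \eqref{count}.

\emph{Step 3: summing widths.} Let $z\in I\in\mathcal I$, where $I$ has been visited $N\ge1$ times, and let $\tilde f\in\mathcal C_y$. At the three sampled points,
\[
|\tilde f-f|\le\epsilon_N:=4\sqrt{\Lambda\tau_I/N}+4\Lambda/N .
\]
A convex function lies below its chord by at most twice its midpoint gap. Hence $|\tilde f(z)-f(z)|\le2\gamma_I+5\epsilon_N$.

Apply $|\tilde x^{2/5}-x^{2/5}|\le x^{-3/5}|\tilde x-x|$ with $x=f(z)+1/n$ and $\tilde x=\tilde f(z)+1/n$. Adding $1/n$ changes each power by at most $n^{-2/5}$. Using (a) and (b), we obtain
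\[
w(z,y)\lesssim n^{-2/5}+\tau_I^{-1/10}N^{-1/2}+\tau_I^{-3/5}N^{-1}.
\]
The first visit to $I$ contributes at most $1\le2\tau_I^{-3/5}$. Let $N_I$ be the final number of visits, so that $\sum_{I\in\mathcal I}N_I=T\le n$. By Cauchy--Schwarz, the bound $\tau_I\ge1/n$ and \eqref{count},
\begin{align*}
\sum_iw_i(z_i,y)&\lesssim n^{3/5}+\sum_{I\in\mathcal I}\bigl(\tau_I^{-1/10}N_I^{1/2}+\tau_I^{-3/5}\bigr)\\
&\le n^{3/5}+\sqrt{nS}+n^{2/5}S\lesssim n^{3/5}.
\end{align*}
So \eqref{avg} is $\lesssim n^{-2/5}$.

For $z\in\mathcal G$, let $\hat F_z$ be any distribution function on $[0,1]$ that lies between $\inf_{f\in\mathcal C_y}f(z)$ and $\sup_{f\in\mathcal C_y}f(z)$ at each $y$. One exists, namely $F_z$. For other $z$, use the nearest grid point. By \eqref{lip}, this adds at most $n^{-2/5}$. If any set required by the procedure is empty, \eqref{conf} has failed and the output may be arbitrary. \qed

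\subsection*{Proof of Proposition~\ref{prop:upper}}
\emph{Queries.} Fix $\varepsilon\in(0,1/2)$. A \emph{query} at $z$ takes $\lceil\varepsilon^{-2}\log n\rceil$ fresh observations. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-2/n$, every one of at most $n$ queries estimates $F_z$ uniformly within $\varepsilon$. It then estimates $W_u(z)$ within $(u(1)-u(0))\varepsilon$ for all nondecreasing $u$.

Write $\varepsilon'$ for quantities bounded by $C\varepsilon\log^C(1/\varepsilon)$. It suffices to attain regret $\varepsilon'$ on this event using at most $C\varepsilon^{-k/2}\log^C(1/\varepsilon)$ queries. Indeed, for large $n$ the sample budget is then met by taking $\varepsilon$ equal to $n^{-2/(k+4)}$ times a suitable power of $\log n$.

\emph{Concave maximization.} Let $f$ be concave and Lipschitz on $[0,1]^d$, and suppose it can be evaluated within $C\varepsilon$. Then $O(\log^d(1/\varepsilon))$ evaluations give an $\varepsilon'$-maximizer and the maximum value within $\varepsilon'$.

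For $d=1$, evaluate the two trisection points of the current interval and discard the outer third next to the lower estimate. By concavity, the maximum over the interval falls by at most $2C\varepsilon$. After $O(\log(1/\varepsilon))$ steps the interval has length at most $\varepsilon$. For $d>1$, apply this to $z_1\mapsto\max_{z_2,\dots,z_d}f(z)$. That function is concave and Lipschitz, and by induction it can be evaluated within $\varepsilon'$. By Assumption~\ref{a2} and \eqref{lip}, the routine applies to $W_u$ for nondecreasing $u$.

\emph{Part (i).} For entropic risk, apply the routine to $u(y)=-e^{-\gamma y}$.

For $e_\theta$, put $u_\lambda(y)=(y-\lambda)^+-\theta(\lambda-y)^+$. The map $\lambda\mapsto W_{u_\lambda}(z)$ has slopes at most $-1$ and vanishes at $e_\theta(F_z)$. Run the routine for $u_\lambda$. If the estimated maximum is nonnegative, the returned point has expectile at least $\lambda-\varepsilon'$. Otherwise, every point has expectile at most $\lambda+\varepsilon'$. Bisect $\lambda\in[0,1]$ for $O(\log(1/\varepsilon))$ steps. Recommend the last point obtained with a nonnegative estimate, or any point if there is none.

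\emph{Part (ii).} Put $\delta=\sqrt\varepsilon$ and query the corners $\mathbf 0$ and $\mathbf 1$ of the cube. Let $\mathcal A\subset[0,1]$ consist of the point $1$, the multiples of $\delta$, and the quantiles of both empirical laws at levels that are multiples of $\delta$. Then $|\mathcal A|\le C/\delta$.

Each open gap of $\mathcal A$ has length at most $\delta$, and probability at most $\delta+2\varepsilon$ under each of $F_{\mathbf 0}$ and $F_{\mathbf 1}$. Since $D(\mathbf 0)\le D(z)\le D(\mathbf 1)$, we have $Y(z)\in\{Y(\mathbf 0),Y(\mathbf 1)\}$. So each gap has probability at most $6\delta$ under every $F_z$.

Let $Q$ be the lower $\alpha$-quantile of $F_z$, and let $\lambda$ be the largest point of $\mathcal A$ not above $Q$. Then
\[
\AV_\alpha(F_z)-\bigl\{\lambda-\alpha^{-1}\EE(\lambda-Y(z))^+\bigr\}=\frac1\alpha\int_\lambda^Q(\alpha-F_z(y))\,dy\le\frac{6\delta^2}\alpha .
\]
Let $\alpha_1,\dots,\alpha_k$ be the atoms of $\mu$ in $(0,1)$. For $\lambda\in\mathcal A^k$ define the nondecreasing function
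\[
u_\lambda(y)=\mu(\{1\})\,y+\sum_j\mu(\{\alpha_j\})\bigl(\lambda_j-\alpha_j^{-1}(\lambda_j-y)^+\bigr).
\]
We have shown that
\begin{equation}\label{grid}
\max_\lambda W_{u_\lambda}(z)\le\rho(F_z)\le\max_\lambda W_{u_\lambda}(z)+C\varepsilon\qquad\text{for all }z .
\end{equation}
Run the routine for each of the $O(\varepsilon^{-k/2})$ values of $\lambda$, and recommend the point with the largest estimated value.

\emph{Part (iii).} The function $\lambda-\EE\ell(\lambda-Y)$ has zero derivative at its maximizer in $[0,1]$, and its second derivative is bounded. So \eqref{grid} holds for $u_\lambda(y)=\lambda-\ell(\lambda-y)$, with $\lambda$ on a grid of mesh $\sqrt\varepsilon$. Conclude as in part (ii).

\emph{Part (iv).} Let $W(z)=\EE Y(z)$, which is concave and $1$-Lipschitz. Let $\mathcal N$ be a $\sqrt\varepsilon$-net of the ball of radius $\sqrt d+2$, of size $O(\varepsilon^{-d/2})$. For each $x\in\mathcal N$, find an $\varepsilon'$-maximizer $z_x$ of $W(z)-\frac12\|z-x\|^2$, and query it to obtain an empirical law $\hat F_x$. Choose a probability vector $\hat\omega$ maximizing $\rho(\sum_x\omega_x\hat F_x)$, and recommend $\hat z=\sum_x\hat\omega_xz_x$. By Assumption~\ref{a2}, monotonicity and \eqref{holder} with $a=1$,
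\[
\rho(F_{\hat z})\ge\rho\Bigl(\sum_x\hat\omega_xF_{z_x}\Bigr)\ge\max_\omega\rho\Bigl(\sum_x\omega_xF_{z_x}\Bigr)-2L\varepsilon .
\]
It remains to approximate the optimal law $F_{z^*}$ by such a mixture.

For $\|\xi\|\le2$, let $z^\xi$ maximize $W(z)-\langle\xi,z\rangle$. Pick $x\in\mathcal N$ with $x=z^\xi-\xi+b$ and $\|b\|^2\le\varepsilon$. Up to a constant,
\[
W(z)-\tfrac12\|z-x\|^2=W(z)-\langle\xi,z\rangle-\tfrac12\|z-z^\xi-b\|^2 .
\]
Comparing $z_x$ with $z^\xi$, and then $z^\xi$ with $z^*$, gives
\[
W(z_x)-\langle\xi,z_x-z^*\rangle\ge W(z^*)-\varepsilon'.
\]
By the minimax theorem there is an $\omega$, with barycenter $\bar z=\sum_x\omega_xz_x$, such that
\[
\sum_x\omega_xW(z_x)-2\|\bar z-z^*\|\ge W(z^*)-\varepsilon'\ge W(\bar z)-\|\bar z-z^*\|-\varepsilon' .
\]
Since $\sum_x\omega_xF_{z_x}\ge F_{\bar z}$ pointwise, the $L_1$ distance between these functions equals the difference of their means. With \eqref{lip}, this gives
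\[
\Bigl\|\sum_x\omega_xF_{z_x}-F_{z^*}\Bigr\|_1\le W(\bar z)-\sum_x\omega_xW(z_x)+\|\bar z-z^*\|\le\varepsilon' .
\]
Another use of \eqref{holder} completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:one}}
Part (i) follows from Propositions~\ref{prop:lower}(ii) and~\ref{prop:upper}(i). Part (ii) follows from Theorem~\ref{thm:ridge}(i) and Proposition~\ref{prop:lower}.

For part (iii), we may replace $a$ by $\min\{a,2/5\}$. Then $|x^a-\tilde x^a|\le|x^{2/5}-\tilde x^{2/5}|^{5a/2}$. By \eqref{holder}, Jensen's inequality and Proposition~\ref{prop:unif},
\[
\sup_z|\rho(\hat F_z)-\rho(F_z)|\lesssim n^{-a}
\]
with probability at least $1-1/n$. Recommend a maximizer of $\rho(\hat F_z)$. Regret is at most $1$ on the exceptional event.

For the exponent, apply (iii) with each $a<a(\rho)$. Then apply (ii), noting that by monotonicity of $h$ the lower limit defining $a(\rho)$ may be taken along $\tau=1/n$. \qed

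\subsection*{Proof of Theorems~\ref{thm:many} and~\ref{thm:phi}}
The upper bounds are given by Proposition~\ref{prop:upper}, using the better of parts (ii) and (iv) for spectral measures. The lower bounds of order $n^{-1/2}$ are Proposition~\ref{prop:lower}(ii). The other lower bounds follow from Proposition~\ref{prop:lower}(i). Lemma~\ref{lem:exp} and Theorem~\ref{thm:ridge}(i) supply a ridge of dimension one, and Theorem~\ref{thm:ridge}(ii) supplies one of dimension $\min\{d,k(\mu)\}$ when $k(\mu)\ge1$. \qed

\end{document}
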